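# Maximal Summary Causal DAGs Are Easy to Find and Hard to Recognize

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal DAG groups the variables of a large causal DAG into a few clusters, at the price of some conditional independence statements (CIs). Zeng et al. defined causal DAG summarization as the search for a summary with at most $k$ nodes whose set of CIs is maximal. They stated that this problem is NP-hard and proposed a greedy heuristic.

We ask when the CIs of a summary force its clusters, and call such summaries *rigid*. Rigidity can be tested in polynomial time. Every DAG has a chain of rigid summaries that leads from a single cluster to a lossless summary and adds at most four clusters per step, and four is optimal. We use this chain to solve causal DAG summarization exactly, for every $k$, in time $O(n^2(n+m))$ on a DAG with $n$ nodes and $m$ edges. The problem as posed is therefore not NP-hard unless P = NP. In contrast, deciding whether a *given* summary is maximal is coNP-complete for every fixed $k\ge 18$, and finding a maximal summary is NP-hard once latent confounders are allowed.

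## 1 Introduction

A causal analysis is only as reliable as its causal DAG [12], and a DAG over many variables is difficult to audit. Zeng et al. [18] proposed auditing a *summary* instead: a smaller DAG whose nodes are clusters of variables. Merging variables never creates a false CI, but it can hide true ones. They therefore prefer one summary to another if it keeps all the CIs of the other, and they seek a summary that is maximal in this order among those with at most $k$ nodes.

They give two methods for this problem. Exhaustive search takes exponential time. The greedy algorithm CaGreS runs in time $O((n-k)n^3)$ and has no guarantee. It repeatedly merges the two clusters whose merger makes the fewest new pairs of variables adjacent. This rule can needlessly discard every CI.

**Example 1.** Take nodes $1,\dots,8$ with all edges $i\to j$ for $i<j$, except $1\to8$, $3\to5$ and $3\to6$. Let $k=3$. Acyclicity forces clusters to be intervals. The greedy rule first merges 5 with 6, at no cost. It then merges 1 with 2 or 7 with 8, which makes 1 and 8 adjacent. Keeping 3 nonadjacent to 5 or 6 requires five clusters, so the output encodes no CI. Yet the summary $\{1\},\{2,\dots,7\},\{8\}$ encodes $1\perp 8\mid 2,\dots,7$. ∎

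To certify that a summary is maximal, one must exclude competitors that group the variables in a completely different way. This suggests reversing the usual question of which CIs a clustering keeps: *when do the CIs force the clustering?*

**Example 2.** Consider the DAG $A\to B\to D$, $A\to C\to D$, $D\to E$ from [18]. The summary with clusters $A,BC,DE$ encodes $A\perp DE\mid BC$. Merging any two variables from different clusters makes $A$ adjacent to $D$ or $E$. Hence every summary that keeps this CI refines $A,BC,DE$.

The summary $A,BCD,E$ behaves differently. Its only CI is $A\perp E\mid BCD$. The first summary also keeps this CI, although it places $D$ and $E$ together. ∎

We call summaries of the first kind rigid, and show that every DAG has enough of them to solve the summarization problem. The paper makes three contributions.

**Rigid Summaries.** We characterize rigidity by a polynomial-time test. We then show that every rigid summary that loses a CI has a rigid refinement with one to four more clusters (Section 4).

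**The RigidSplit Algorithm.** We compute a maximal summary for every DAG and every $k$ in time $O(n^2(n+m))$ (Section 5). Unless P = NP, this contradicts the NP-hardness statement of [18, Theorem 3.2] for the problem posed there. Section 3.2 explains the discrepancy.

**Limits of Tractability.** Recognizing a maximal summary is coNP-complete for every fixed $k\ge18$. Thus improving an arbitrary summary to a maximal one is NP-hard, although building one from scratch is easy. For mixed graphs, even building one is NP-hard (Section 6).

All proofs are in the appendix.

## 2 Background

Throughout, $G$ is a DAG with node set $V$, $n$ nodes and $m$ edges, and $G[A]$ is the subgraph induced by $A$. Each node counts as its own ancestor and descendant. A set is *ancestral* if it contains all its ancestors.

**$d$-Separation.** A trail is *active* given $Z$ if each of its colliders has a descendant in $Z$ and none of its other nodes is in $Z$. For disjoint sets $X,Y,Z$ with $X,Y\neq\emptyset$, the CI $X\perp Y\mid Z$ holds in a DAG $D$ if no trail from $X$ to $Y$ is active given $Z$. We write $\mathcal I(D)$ for the set of these CIs. We use three standard facts [12, 16] about DAGs on a common node set.

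- **(D1)** If $D$ is a subgraph of $D'$, then $\mathcal I(D')\subseteq\mathcal I(D)$.
- **(D2)** Two nodes are $d$-separated by some set if and only if they are nonadjacent.
- **(D3)** Two DAGs have the same CIs if and only if they have the same adjacencies and v-structures. A v-structure is a triple $u\to w\leftarrow v$ with $u,v$ nonadjacent.

**The Recursive Basis.** Fix a topological order of $D$. The recursive basis states that each node is independent of its other predecessors given its parents. These at most $n$ statements imply exactly $\mathcal I(D)$ [7]. So $\mathcal I(D)\subseteq\mathcal I(D')$ can be decided in polynomial time, by testing the recursive basis of $D$ in $D'$.

## 3 Problem Formulation

### 3.1 Summary Causal DAGs

Let $P$ be a partition of $V$ into $|P|$ *clusters*. The quotient $G/P$ has an edge $A\to B$ between distinct clusters whenever $G$ has an edge from $A$ to $B$. We call $P$ a *summary* if $G/P$ is acyclic. The definition in [18] also permits extra edges between clusters. These can only remove CIs, so we omit them. A partition $Q$ *refines* $P$ if each cluster of $Q$ lies inside a cluster of $P$.

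The *canonical causal DAG* $G_P$ of [18] has node set $V$. It has the edge $u\to v$ in two cases:

- $G/P$ has an edge from the cluster of $u$ to the cluster of $v$;
- $u$ and $v$ share a cluster, and $u$ precedes $v$ in a fixed topological order of $G$.

Thus $G$ is a subgraph of $G_P$. The CIs of the summary are $\mathcal I(P):=\mathcal I(G_P)$ [18, Theorem 4.1]. We write $P\preceq Q$ if $\mathcal I(P)\subseteq\mathcal I(Q)$, and $P\prec Q$ if the inclusion is strict. A summary is *lossless* if $\mathcal I(P)=\mathcal I(G)$. Let $N(P)$ be the set of unordered pairs that are nonadjacent in $G_P$.

**Lemma 3.1.** *Let $P$ be a summary.*

*(a) A directed path of $G$ with both ends in one cluster stays in that cluster. A refinement of $P$ is a summary if and only if it induces a summary of $G[A]$ for every $A\in P$.*

*(b) $\mathcal I(P)$ does not depend on the order used inside the clusters. If a summary $Q$ refines $P$, then $P\preceq Q$.*

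*(c) If $P\preceq Q$, then $N(P)\subseteq N(Q)$. If $P\prec Q$, then $N(P)\subsetneq N(Q)$.*

### 3.2 The Summarization Problem

**Problem 1** ([18, Problem 1]). Given $G$ and $k\ge1$, find a *$k$-maximal* summary. This is a summary $P$ with $|P|\le k$ such that no summary $Q$ with $|Q|\le k$ satisfies $P\prec Q$.

In [18] the order is written as implication between recursive bases, which is the relation $\preceq$. We read maximality in the usual strict sense. The competitors are the summaries with at most $k$ nodes, as in the example that follows the problem statement there.

The argument given for [18, Theorem 3.2] concerns a different problem: minimizing the number of edges of $G_P$. By Lemma 3.1(c), every minimizer is $k$-maximal. A $k$-maximal summary need not be a minimizer, so hardness of minimization does not transfer to Problem 1.

## 4 Rigid Summaries

**Definition 1** (Rigidity). A summary $P$ is *rigid* if every summary $Q$ with $P\preceq Q$ refines $P$.

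The one-cluster summary $\{V\}$ is rigid. A rigid summary with $k$ clusters is $k$-maximal, since each of its proper refinements has more than $k$ clusters.

### 4.1 Testing Rigidity

Call two distinct nodes $u,v$ *contractible* if no directed path of length at least 2 joins them. Let $P_{uv}$ be the partition whose only nonsingleton cluster is $\{u,v\}$. It is a summary exactly when $u,v$ are contractible [18, Lemma 3.1].

**Theorem 4.1.** *A summary $P$ is rigid if and only if $P\not\preceq P_{uv}$ for every contractible pair $u,v$ from different clusters of $P$. Hence rigidity is decidable in polynomial time.*

### 4.2 Splits That Preserve Rigidity

Splitting a cluster of a rigid summary can destroy rigidity, as $A,BCD,E$ shows in Example 2. We give two splits that preserve it.

**Fork splits.** Let $A$ be a cluster such that $G[A]$ has more than one topological order. Remove sources from $G[A]$ one at a time, for as long as the remaining graph has exactly one source. Let $R$ be the set of removed nodes, which may be empty, and let $B=A\setminus R$. Then $G[B]$ has at least two sources. Pick one of them, $t$. With descendants taken in $G[B]$, put
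$$X=B\setminus \mathrm{De}(t),\qquad Y=B\setminus\mathrm{De}(X),\qquad Z=B\setminus(X\cup Y).$$
The *fork split* replaces $A$ by the nonempty sets among $R,X,Y,Z$. In Example 2, it turns $\{V\}$ into the summary $A,B,C,DE$.

**Lemma 4.2.** *A fork split of a rigid summary is a rigid summary with one to three more clusters. It can be computed in time $O(n+m)$.*

**Gap splits.** Call $P$ *linear* if $G[A]$ has a unique topological order for every $A\in P$. Consecutive nodes in such an order are joined by an edge. By Lemma 3.1(a), the summaries refining $P$ are then exactly those that cut its clusters into intervals.

A *gap* is a pair $(I,J)$ of disjoint nonempty intervals such that:

- $I$ and $J$ lie in the same cluster or in two clusters adjacent in $G/P$;
- no edge of $G$ joins $I$ and $J$.

The *gap split* cuts at the ends of $I$ and $J$, making both into clusters. Its *cost* is the number of clusters it adds. The two intervals cannot be consecutive, so the cost is the number of their four ends that are not the corresponding end of a cluster. It is therefore between 1 and 4. A gap is *saturated* if extending either interval by one node never gives a gap.

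**Lemma 4.3.** *Let $P$ be a rigid linear summary.*

*(a) The split at a saturated gap is a rigid summary.*

*(b) If $P\prec Q$, then $P$ has a gap of cost at most $|Q|-|P|$.*

*(c) In time $O(n^2)$ one can find a saturated gap whose cost is minimum among all gaps, or report that there is no gap.*

Together, the two splits lead from one cluster to a lossless summary.

**Theorem 4.4** (Rigid chains). *Every DAG has rigid summaries $\{V\}=P_0\prec P_1\prec\dots\prec P_r$ such that $P_r$ is lossless, $P_{i+1}$ refines $P_i$, and $|P_{i+1}|\le|P_i|+4$. The constant 4 cannot be lowered.*

## 5 The RigidSplit Algorithm

**Overview.** RigidSplit follows a rigid chain for as long as the budget allows. If it reaches a linear summary with no affordable gap, that summary is maximal. Otherwise it reaches a rigid summary $P$ with at most two clusters to spare. Every competitor that keeps the CIs of $P$ then belongs to
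$$\mathcal F(P)=\{Q:\ Q\text{ is a summary refining }P,\ |Q|\le k\}.$$
This family can be exponentially large, but it can be searched using 2-SAT.

**Lemma 5.1.** *Let $P$ be a summary with $k-2\le|P|\le k$, let $Q\in\mathcal F(P)$, and let $u\ne v$ be nodes. In time $O(n+m)$ one can find $Q'\in\mathcal F(P)$ with $N(Q')\supseteq N(Q)\cup\{\{u,v\}\}$, or report that none exists.*

We call this procedure Extend.

```
Algorithm 1: RigidSplit
input:  a causal DAG G and a bound k
output: a k-maximal summary of G

 1  P ← {V}
 2  while |P| ≤ k − 3 do
 3      if P is not linear then
 4          P ← a fork split of P
 5      else if P has a gap of cost at most k − |P| then
 6          P ← the split at a saturated gap of minimum cost
 7      else return P
 8  Q ← P
 9  for each pair of nodes {u,v} do
10      if Extend(P, Q, u, v) finds a summary Q′ then Q ← Q′
11  return Q
```

**Theorem 5.2** (Main theorem). *For every DAG $G$ and every $k\ge1$, RigidSplit returns a $k$-maximal summary in time $O(n^2(n+m))$. If line 1 uses any rigid summary $P_0$ with $|P_0|\le k$, the output is $k$-maximal and keeps every CI of $P_0$.*

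**Time Complexity.** Lines 2–7 run at most $n$ times and take $O(n^2)$ time per iteration. Lines 9–10 make $O(n^2)$ linear-time calls. The total is $O(n^3)$ when $m=O(n)$, and $O(n^4)$ in general. For $k\le n/2$, this is no larger than the bound stated for CaGreS.

## 6 Limits of Tractability

### 6.1 Recognizing Maximal Summaries

One might instead start from a heuristic summary and improve it until no improvement is possible. This approach is intractable even for a constant budget.

**Theorem 6.1.** *For every fixed $k\ge18$, it is coNP-complete to decide whether a given summary is $k$-maximal. Consequently, given a summary $P$ with $|P|\le k$, it is NP-hard to find a $k$-maximal summary $Q$ with $P\preceq Q$.*

**Proof Intuition.** We build a constant-size frame that has exactly two admissible clusterings, and $P$ uses the first. The second gains a CI. Switching to it requires distributing the other nodes according to a list coloring of a bipartite graph.

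### 6.2 Latent Confounders

An acyclic directed mixed graph (ADMG) represents latent confounders by bidirected edges. Problem 1 extends to ADMGs with $m$-separation in place of $d$-separation; Appendix B gives the definitions.

**Theorem 6.2.** *Given an ADMG and a bound $k$, finding a $k$-maximal summary is NP-hard. This holds even if only three pairs of nodes are nonadjacent.*

## 7 Related Work

**Summary Causal DAGs.** The closest work is that of Zeng et al. [18], from which we take the problem, the CI order and the canonical causal DAG. We know of no earlier polynomial-time algorithm that guarantees maximality. Anand et al. [1] study inference on a given cluster DAG, and Parviainen and Kaski [11] study Bayesian networks over given groups of variables. Transit clusters [15], coherent clusters [10] and conduits [14] are designed to preserve the identifiability of causal effects. These works do not optimize the set of CIs under a node budget.

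**Coarsenings.** Madaleno, Misra and Markham [9] order summaries by refinement and prove a model containment that corresponds to Lemma 3.1(b). They also learn a target summary by top-down splitting. Their marginal coarsening groups nodes by their source ancestors, and our fork split uses a similar idea inside one cluster. Rigidity is a converse to containment: it derives refinement from inclusion of CIs.

**Inclusion-Optimal Structures.** The distinction between optimality under inclusion and numerical optimality is familiar from Bayesian network learning [3, 4], and from minimal versus minimum chordal completion [13, 17]. Minimality of a chordal completion can be checked edge by edge. Theorem 6.1 excludes any efficient check for summaries unless P = NP. Lemma 5.1 adapts a standard technique for list partition problems [6], namely guessing a small pattern and solving the rest by 2-SAT.

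## 8 Conclusions & Limitations

Every causal DAG has a closely spaced chain of summaries whose CIs force their clusters. This chain gives an exact polynomial-time algorithm for causal DAG summarization, even though arbitrary solutions are hard to verify.

Maximality is a Pareto guarantee. Different maximal summaries can keep very different CIs, and we prove no bound on the number of edges that RigidSplit adds. The algorithm does not handle the optional semantic constraints of [18], and we have not evaluated it experimentally. We also did not try to minimize the constant 18 in Theorem 6.1.

## A Proofs

We repeatedly use the following consequence of the definition of $G_Q$.

> **(Adj)** Suppose $x$ and $x'$ share a cluster of $Q$, and a node $y\ne x$ equals $x'$ or is adjacent to $x'$ in $G$. Then $x$ and $y$ are adjacent in $G_Q$.

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** (a) A directed path that leaves a cluster and returns to it gives a cycle in $G/P$. If $Q$ refines $P$, a cycle of $G/Q$ projects to a closed walk in the acyclic graph $G/P$. It therefore lies inside one cluster of $P$. Conversely, a cycle inside a cluster of $P$ is a cycle of $G/Q$.

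(b) Any choice of linear orders inside the clusters gives a DAG, and all these DAGs have the same adjacencies. Two nodes of one cluster are adjacent and have the same other neighbors. Hence the three nodes of a v-structure lie in different clusters, and the v-structures do not depend on the orders. The first claim follows from (D3).

If $Q$ refines $P$, order each cluster of $P$ by a topological order of $G_Q$. Then $G_Q$ is a subgraph of $G_P$, and (D1) gives $P\preceq Q$.

(c) The first claim follows from (D2). Suppose $P\preceq Q$ and $N(P)=N(Q)$. Let $u,v$ be nonadjacent nodes with a common neighbor $w$. Choose a set $Z$ that separates $u$ and $v$ in $G_P$, and hence in $G_Q$. In each of the two DAGs, $w$ is a collider on the trail $u,w,v$ exactly when $w\notin Z$. So the v-structures agree, and $\mathcal I(P)=\mathcal I(Q)$ by (D3). ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.1.** If $u,v$ lie in different clusters, then $P_{uv}$ does not refine $P$. So the condition is necessary.

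Conversely, suppose $P\preceq Q$ and some cluster $C\in Q$ meets two clusters of $P$. Let $\ell(u,v)$ be the length of a longest directed path between $u$ and $v$, or 0 if there is none. Among pairs $u,v\in C$ from different clusters of $P$, choose one that minimizes $\ell$.

Suppose $\ell(u,v)\ge2$, and let $w$ be an interior node of a longest path. Then $w\in C$ by Lemma 3.1(a), and both $\ell(u,w)$ and $\ell(w,v)$ are smaller than $\ell(u,v)$. At least one of the pairs $u,w$ and $w,v$ is separated by $P$, contradicting the choice of $u,v$.

So $u,v$ are contractible. Since $P_{uv}$ refines $Q$, we have $P\preceq Q\preceq P_{uv}$. The resulting test makes $O(n^2)$ comparisons, each in polynomial time by Section 2. ∎

**Proof of Lemma 4.2.** Let $r_1,\dots,r_p$ be the nodes of $R$ in order of removal. Each was the only source when it was removed. Hence each $r_i$ is an ancestor of $r_p$, and $r_p$ is a parent of every source of $G[B]$.

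Every source of $G[B]$ other than $t$ lies in $X$, and $t\in Y$. The sets $X$ and $Y$ are disjoint and ancestral in $G[B]$, so no edge joins them. Every node of $Z$ is a descendant, in $G[B]$, both of $t$ and of some node of $X$.

All edges between the four sets respect the order $R,X,Y,Z$. By Lemma 3.1(a), the split $P'$ is a summary. It has one to three more clusters than $P$, and the construction takes linear time.

Let $W$ be the union of $R$ and the clusters that precede $A$ in a topological order of $G/P$. We claim that
$$X\perp Y\mid W\quad\text{holds in }G_{P'}.\tag{1}$$
Both $W$ and $W\cup X\cup Y$ are ancestral in $G_{P'}$. Every node of an active trail is an ancestor of an endpoint or of a conditioning node. So a trail from $X$ to $Y$ that is active given $W$ stays in $W\cup X\cup Y$. Its first node outside $X$ lies in $W$, because $X$ and $Y$ are nonadjacent. Since $W$ is ancestral, the edge just traversed points out of that node. The node is thus a non-collider in $W$ and blocks the trail. This proves (1).

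Now let $P'\preceq Q$. Then $P\preceq Q$, so $Q$ refines $P$. Also, (1) holds in $G_Q$, so no node of $X$ is adjacent in $G_Q$ to a node of $Y$. Let $C\subseteq A$ be a cluster of $Q$. We show that $C$ meets only one of $R,X,Y,Z$.

*$C$ does not meet both $X$ and $Y$.* Nodes in one cluster are adjacent in $G_Q$.

*$C$ does not meet both $R$ and $B$.* Suppose $r_i,b\in C$ with $b\in B$. Let $s$ be a source of $G[B]$ that is an ancestor of $b$. There is a directed path $r_i\rightsquigarrow r_p\to s\rightsquigarrow b$, so $r_p,s\in C$. If $s\ne t$, put $s'=t$. Otherwise let $s'$ be any other source of $G[B]$. One of $s,s'$ lies in $X$ and the other in $Y$. By (Adj), the edge $r_p\to s'$ makes them adjacent in $G_Q$, a contradiction.

*$C$ does not meet both $Z$ and $X\cup Y$.* Suppose $C$ contains $z\in Z$ and $x\in X$. Take a directed path from $t$ to $z$ in $G[B]$. By the first case, $t\notin C$. Let $w$ be the node just before the path first enters $C$. Then $w\to x$ is an edge of $G_Q$, so $G_Q$ has a directed path from $t\in Y$ to $x\in X$ inside $B$. This path is active given $W$, contradicting (1) in $G_Q$. If $C$ contains $z$ and a node of $Y$, apply the same argument to a path from $X$ to $z$.

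Hence $Q$ refines $P'$, and $P'$ is rigid. ∎

**Proof of Lemma 4.3.** (a) Let $P'$ be the split at a saturated gap $(I,J)$, and let $P'\preceq Q$. Then $P\preceq Q$, so $Q$ refines $P$ and its clusters are intervals.

Suppose $Q$ does not refine $P'$. Then one of its clusters crosses a new cut. By symmetry, assume that it contains an end node $i$ of $I$ and a consecutive node $i'\notin I$. By saturation, $i'$ equals some $j\in J$ or is adjacent in $G$ to some $j\in J$. By (Adj), $i$ and $j$ are adjacent in $G_Q$. This contradicts $\{i,j\}\in N(P')\subseteq N(Q)$.

(b) By rigidity, $Q$ arises from $P$ by $|Q|-|P|$ cuts. By Lemma 3.1(c), there is a pair $\{u,v\}\in N(Q)\setminus N(P)$. The clusters of $Q$ containing $u$ and $v$ form a gap of $P$. Every cut made by this gap is a cut of $Q$.

(c) List the nodes cluster by cluster, each cluster in its topological order. Form the symmetric adjacency matrix of $G$, put ones on the diagonal, and compute its two-dimensional prefix sums. This takes $O(n^2)$ time. Afterwards we can test in constant time whether a pair of intervals is a gap.

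For each node $u$, consider four intervals of its cluster: $\{u\}$, the prefix ending at $u$, the suffix starting at $u$, and the whole cluster. Test all $O(n^2)$ pairs of such intervals. Any interval $I$ contains one of these that reaches the same ends of the cluster as $I$ does. So the tested pairs include a gap of minimum cost, if any gap exists.

Extend this gap one node at a time until it is saturated. This takes $O(n)$ tests and never increases the cost. ∎

**Proof of Theorem 4.4.** Start from $\{V\}$. Let $P$ be the current rigid summary, and suppose it is not lossless. If $P$ is not linear, apply Lemma 4.2. Otherwise, Lemma 4.3(b), with $Q$ the partition into singletons, shows that a gap exists. Saturate it and apply Lemma 4.3(a).

In both cases we obtain a rigid proper refinement $P'$ with at most four more clusters. We have $P\preceq P'$ by Lemma 3.1(b). The relation is strict, since $P'\preceq P$ would force $P$ to refine $P'$. The process ends after fewer than $n$ steps.

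For optimality, take nodes $1,\dots,5$ with all edges $i\to j$ for $i<j$, except $2\to4$. Clusters are intervals. By (Adj), nodes 2 and 4 are nonadjacent only in the partition into singletons. Every other summary $P$ has no CI and so satisfies $P\preceq\{V\}$. Hence the only rigid summaries have one cluster or five. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 5.1.** Let $S=N(Q)\cup\{\{u,v\}\}$. Detach $u$ and $v$ from their clusters in $Q$ as singletons, and call the resulting parts *cells*. If $\{x,y\}\in S$, then $x$ and $y$ lie in different cells, and $S$ contains every pair with one node in each of those two cells.

Call a cluster of $P$ *active* if $Q$ splits it or it contains $u$ or $v$. There are at most four active clusters, and together they contain at most eight cells.

*Only active clusters need to be split.* Suppose $Q'\in\mathcal F(P)$ satisfies $S\subseteq N(Q')$ and splits an inactive cluster $B$. Merging $B$ back gives a member of $\mathcal F(P)$, by Lemma 3.1(a). Since $B$ is a cell, no pair of $S$ lies inside it. If $\{x,y\}\in S$ and $y\in B$, then $S$ pairs $x$ with every node of $B$. So no edge of $G$ joins the $Q'$-cluster of $x$ to $B$. The merge therefore keeps every pair of $S$ nonadjacent.

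*Plans.* A *plan* consists of two choices:

- Each cluster $A\in P$ receives *slots* numbered $1,\dots,h_A$. We require $h_A=1$ for inactive $A$, and $\sum_A(h_A-1)\le k-|P|$.
- Each cell receives a nonempty set of *permitted* slots of its cluster.

The number of plans is bounded by a constant. Slots $\alpha,\beta$ are *opposed* if there is a pair $\{x,y\}\in S$ with $\alpha$ permitted for the cell of $x$ and $\beta$ permitted for the cell of $y$. Discard every plan in which a slot is opposed to itself.

A *solution* of a plan assigns a permitted slot $\varphi(x)$ to each node $x$ so that, for every edge $x\to y$ of $G$:

1. $\varphi(x)$ and $\varphi(y)$ are not opposed;
2. $\varphi(x)\le\varphi(y)$ if $x$ and $y$ share a cluster of $P$.

The nonempty slots of a solution form a partition $Q'$. It belongs to $\mathcal F(P)$ by condition 2 and Lemma 3.1(a). Each pair of $S$ is sent to opposed slots. These slots are distinct, and by condition 1 no edge joins them. So $S\subseteq N(Q')$.

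Conversely, let $Q'\in\mathcal F(P)$ satisfy $S\subseteq N(Q')$ and split only active clusters. Use its clusters as slots, numbered topologically inside each cluster of $P$. Permit each cell exactly the slots that it meets. If $\alpha,\beta$ are opposed, the property of cells gives $x\in\alpha$ and $y\in\beta$ with $\{x,y\}\in S$. So $\alpha$ and $\beta$ are distinct and nonadjacent, and $Q'$ is a solution of this plan.

It therefore suffices to solve each plan.

*Reduction to 2-SAT.* If every cluster has at most two slots, then $\varphi(x)$ is a Boolean variable. Each constraint involves at most two variables, so we have a 2-SAT instance.

Otherwise one cluster $A$ has three slots and every other cluster has one. A constraint that does not come from an edge inside $A$ is then either constant or excludes some slots for a single node of $A$. Name the slots $\alpha,\beta,\gamma$ as follows. If two of them are opposed, call these $\alpha$ and $\beta$. Otherwise let $\alpha=1$ and $\beta=3$.

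For $x\in A$, let $p_x$ mean $\varphi(x)=\alpha$ and let $q_x$ mean $\varphi(x)=\beta$. Add the clause $\neg p_x\vee\neg q_x$. The slots $\alpha,\beta,\gamma$ are excluded by the clauses $\neg p_x$, $\neg q_x$ and $p_x\vee q_x$, respectively. It remains to encode an edge $x\to y$ inside $A$.

- If no two slots of $A$ are opposed, the constraint is $\varphi(x)\le\varphi(y)$. This is $(p_y\Rightarrow p_x)\wedge(q_x\Rightarrow q_y)$.
- If $\alpha,\beta$ are opposed, add $\neg p_x\vee\neg q_y$ and $\neg q_x\vee\neg p_y$. Equal slots are always allowed. The remaining values of $(\varphi(x),\varphi(y))$ are $(\alpha,\gamma)$, $(\gamma,\alpha)$, $(\beta,\gamma)$ and $(\gamma,\beta)$. Exclude those that are forbidden by $p_x\Rightarrow p_y$, $p_y\Rightarrow p_x$, $q_x\Rightarrow q_y$ and $q_y\Rightarrow q_x$, respectively. Each implication excludes only the intended value and one that is already forbidden.

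*Running time.* An edge with both ends in inactive clusters violates no constraint. For each of the at most eight cells in active clusters, the cells paired with it in $S$ can be read from $G/Q$ and $\{u,v\}$ in time $O(n+m)$. So each formula is built in time $O(n+m)$, and it is solved in linear time [2]. ∎

**Proof of Theorem 5.2.** By Lemmas 4.2 and 4.3, the summary $P$ remains rigid, has at most $k$ clusters, and refines the initial summary. If the algorithm returns at line 7, then $P$ is $k$-maximal by Lemma 4.3(b).

Otherwise, let $Q$ be the summary returned at line 11. Suppose $Q\prec Q^*$ and $|Q^*|\le k$. Since $P\preceq Q\preceq Q^*$ and $P$ is rigid, we have $Q^*\in\mathcal F(P)$. By Lemma 3.1(c), $N(Q)\subsetneq N(Q^*)$. Choose $\{u,v\}\in N(Q^*)\setminus N(Q)$.

The set of nonadjacent pairs only grows during lines 9–10. So when $\{u,v\}$ was processed, $Q^*$ was a valid answer for Extend. That call succeeded, and $\{u,v\}$ stayed nonadjacent from then on. This contradicts $\{u,v\}\notin N(Q)$.

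The output refines the initial summary, so it keeps its CIs by Lemma 3.1(b). The running time was computed in Section 5. ∎

### A.4 Proofs for Section 6

**Proof of Theorem 6.1.** A summary $Q$ with $|Q|\le k$ and $P\prec Q$ certifies non-maximality, and it can be checked in polynomial time. So the problem is in coNP.

For hardness, let $F$ be a bipartite graph with sides $U,U'$ and lists $L(u)\subseteq\{1,2,3\}$. It is NP-complete to decide whether $F$ has a proper coloring from these lists, even when each list is a singleton or the full set [8].

*Construction.* The *ordinary* nodes of $G$ are the nodes of $U\cup U'$ and the *frame* nodes $a_p,b_p,c_p$ for $p=1,\dots,6$. There are also $k-8$ *markers*: $y_1,\dots,y_6$, $z_0,z_1$, and $g_1,\dots,g_{k-16}$. The edges are:

1. $a_p\to b_p$ for all $p$, and $c_p\to c_q$ for all $p<q$ of equal parity.
2. All four edges from $\{a_i,b_i\}$ to $\{a_{j+3},b_{j+3}\}$, for distinct $i,j\in\{1,2,3\}$.
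3. For $u\in U$, $u'\in U'$ and $j\in\{1,2,3\}$: the edge $u\to u'$ if $uu'$ is an edge of $F$, the edge $u\to a_{j+3}$ if $j\notin L(u)$, and the edge $a_j\to u'$ if $j\notin L(u')$.
4. $a_p\to y_p$, $b_p\to y_p$ and $c_p\to z_{p\bmod2}$ for all $p$, and an edge from every ordinary node to every $g_i$.

The partition $P$ consists of the markers as singletons and the eight clusters
$$A=\{a_1,a_2,a_3\}\cup U,\qquad A'=\{a_4,a_5,a_6\}\cup U',\qquad R_p=\{b_p,c_p\}\quad(1\le p\le6).$$
Every edge goes forward in the order $A,R_1,R_2,R_3,A',R_4,R_5,R_6$, followed by the markers. So $G$ is a DAG and $P$ is a summary with $k$ clusters. We fix a topological order of $G$ that follows this order of clusters.

In $G/P$, the markers are pairwise nonadjacent. The neighbors of $y_p$ are $R_p$ and the cluster of $a_p$. The neighbors of $z_e$ are the clusters $R_p$ with $p\equiv e\pmod2$. For $j=1,2,3$, the clusters $R_j$ and $R_{j+3}$ are nonadjacent.

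We show that $F$ has a list coloring if and only if $P$ is not $k$-maximal.

*A coloring gives an improvement.* Given a list coloring $\chi$, define, for $j=1,2,3$ and $e=0,1$,
$$C_j=\{a_j,b_j\}\cup(U\cap\chi^{-1}(j)),\qquad C_{j+3}=\{a_{j+3},b_{j+3}\}\cup(U'\cap\chi^{-1}(j)),$$
$$K_e=\{c_p:p\equiv e \pmod 2\}.$$
Let $Q$ consist of these eight clusters and the singleton markers. Every edge between two ordinary clusters goes from some $C_i$ to some $C_{j+3}$, with distinct $i,j\le3$. So $Q$ is a summary with $k$ clusters. All edges of $G_Q$, like those of $G_P$, go forward in the fixed order.

Every pair that is adjacent in $G_Q$ is adjacent in $G_P$. For pairs inside a cluster, this follows from the edges of type 1. For pairs in $C_i\times C_{j+3}\subseteq(A\cup R_i)\times(A'\cup R_{j+3})$, it follows from type 2. For pairs containing a marker, it follows from type 4.

So $G_Q$ is a subgraph of $G_P$. The nodes $a_1,a_2$ are adjacent only in $G_P$. By (D1) and (D2), $P\prec Q$.

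*An improvement gives a coloring.* Let $P\prec Q$ and $|Q|\le k$. Then $N(P)\subseteq N(Q)$, so no two markers share a cluster of $Q$. Since $k\ge18$, there are at least two markers $g_i$. By (Adj), a marker that shares a cluster with an ordinary node would be adjacent to some other marker $g_i$. Hence all markers are singletons, and the ordinary nodes occupy at most eight clusters.

If ordinary nodes $x,x'$ share a cluster, then by (Adj) every marker child of $x$ is adjacent to $x'$ in $G_Q$, and hence in $G_P$. Applying this to the markers $y_p$ and $z_e$ gives four restrictions on the clusters of $Q$:

- (i) The only frame nodes that can share a cluster with $b_p$ are $a_p$ and $c_p$.
- (ii) No $c_p$ shares a cluster with a node of $A\cup A'$.
- (iii) Nodes $c_p,c_q$ share a cluster only if $p$ and $q$ have equal parity.
- (iv) None of $a_1,a_2,a_3$ shares a cluster with a node of $A'$, and none of $a_4,a_5,a_6$ shares a cluster with a node of $A$.

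By (i), the nodes $b_p$ occupy six different clusters. At most two ordinary clusters remain. By (i) and (ii), for every $p$ at least one of $a_p,c_p$ lies in a remaining cluster. By (ii)–(iv), the frame nodes of a remaining cluster form a subset of one of
$$\{a_1,a_2,a_3\},\quad\{a_4,a_5,a_6\},\quad\{c_1,c_3,c_5\},\quad\{c_2,c_4,c_6\}.$$
All six indices must be covered. So there are exactly two remaining clusters, and their sets of frame nodes are either the first two sets or the last two.

In the first case, each $c_p$ shares a cluster with $b_p$. Then (ii) and (iv) place $U$ with $a_1$ and $U'$ with $a_4$. This gives $Q=P$, a contradiction.

In the second case, $a_p$ and $b_p$ share a cluster $C_p$ for each $p$. By (ii) and (iv), $U\subseteq C_1\cup C_2\cup C_3$ and $U'\subseteq C_4\cup C_5\cup C_6$. Give color $j$ to the nodes of $F$ in $C_j\cup C_{j+3}$. Since $\{b_j,b_{j+3}\}\in N(P)\subseteq N(Q)$, no edge of $G$ joins $C_j$ and $C_{j+3}$. By the edges of type 3, the coloring is proper and respects the lists.

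Finally, suppose we can compute a $k$-maximal $Q$ with $P\preceq Q$. Then $P$ is $k$-maximal exactly when $Q\preceq P$, which is decidable in polynomial time. So computing $Q$ is NP-hard. ∎

## B Mixed Graphs

A summary of an ADMG $G$ is a partition $P$ whose directed quotient is acyclic. The graph $G_P$ has the directed edges defined in Section 3.1. It also has the edge $u\leftrightarrow v$ whenever $u$ and $v$ share a cluster, or a bidirected edge of $G$ joins their clusters. As in cluster DAGs [1], nothing is assumed about confounding inside a cluster.

The criterion of $m$-separation is that of Section 2, where a collider is a node at which both edges of the trail have arrowheads. We let $\mathcal I(P)$ be the set of $m$-separations in $G_P$, and define maximality as before. Since $G$ is a subgraph of $G_P$, we have $\mathcal I(P)\subseteq\mathcal I(G)$.

**Proof of Theorem 6.2.** We reduce from the three-terminal cut problem. Its input is an undirected graph $F$, three terminals $s_1,s_2,s_3$, and an integer $c$. It asks whether deleting at most $c$ edges can pairwise disconnect the terminals, and it is NP-complete [5]. We may assume that $F$ is connected: components without terminals can be dropped, and if the terminals are not all in one component, the problem reduces to a minimum cut.

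*Construction.* Let $w_1,\dots,w_M$ be a walk that traverses each edge of $F$ exactly twice. An Euler tour of the doubled graph is such a walk. The ADMG $G$ has nodes $v_1,\dots,v_M$ and $x_1,x_2,x_3$, with the following edges:

- $v_i\to v_j$ for $i<j$, and $v_i\to x_t$ for all $i,t$;
- $v_i\leftrightarrow v_j$ if $i\neq j$ and $w_i=w_j$;
- $v_i\leftrightarrow x_t$ if $w_i=s_t$.

Only the three pairs of $x$-nodes are nonadjacent. Put $k=2c+4$.

*Lossless summaries.* We claim that $P$ is lossless if and only if the following holds.

> $(*)$ Each $x_t$ is a singleton cluster, and no bidirected path of $G_P$ joins two $x$-nodes.

Call a CI $X\perp Y\mid Z$ *eligible* if $X\cup Y\subseteq\{x_1,x_2,x_3\}$ and $Z$ contains every $v_i$. Every CI of $G$ is eligible, because each $v_i$ is adjacent to all other nodes and is a parent of every $x_t$.

Suppose $(*)$ holds, and consider a trail between $x$-nodes in $G_P$ that is active given a set containing every $v_i$. Each $v_i$ on the trail must be a collider. Every directed edge of $G_P$ has its tail at some $v_i$, so the trail has only bidirected edges. This contradicts $(*)$. Hence every eligible CI holds in $G_P$, and $P$ is lossless.

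The partition into singletons satisfies $(*)$, so every eligible CI holds in $G$. Now suppose $P$ is lossless. Then the $x$-nodes are pairwise nonadjacent in $G_P$, and by (Adj) they are singletons. A bidirected path between two of them would be active given all other nodes, violating an eligible CI. This proves the claim.

*Counting clusters.* A summary whose $x$-nodes are singletons cuts $v_1,\dots,v_M$ into intervals. Let $T\subseteq\{1,\dots,M-1\}$ be the set of indices $i$ with a cut between $v_i$ and $v_{i+1}$. Every such $T$ gives a summary, and that summary has $|T|+4$ clusters.

Bidirected connectivity in $G_P$ is generated by the bidirected edges of $G$ and the pairs $v_i,v_{i+1}$ with $i\notin T$. Thus $(*)$ holds exactly when the edges $w_iw_{i+1}$ with $i\notin T$ leave the terminals pairwise disconnected in $F$. An edge of $F$ is missing from this set exactly when both of its traversals are in $T$. So $G$ has a lossless summary with at most $k$ clusters if and only if $F$ has a three-terminal cut with at most $c$ edges.

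If such a lossless summary exists, it keeps the CIs of every other summary, so every $k$-maximal summary is lossless. If none exists, no $k$-maximal summary is lossless. Computing one $k$-maximal summary and testing $(*)$ therefore decides the cut instance. ∎
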